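\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\widehat\alpha}

\begin{document}

\title{Weak stabilization of linearizable switching diffusions:\\ an exact criterion and its undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns controlled switching diffusions that are linearizable at infinity. The switching has a countable state space and bounded, past-dependent rates, and it returns to a finite set in uniformly bounded mean time. We prove that all systems with a given linear part can be weakly stabilized by controls of linear growth if and only if an optimized Lyapunov exponent of the linear part is negative. In that case one linear feedback gives exponential return times for all of them. Its gain is bounded and depends on time, on the recent regimes, and on the recent multiplicative noise. We then prove that no algorithm can decide this criterion. Weak and almost sure stabilizability are undecidable already for fully observed continuous-time jump linear systems in dimension four, with one input, finitely many regimes, constant rates, and rational coefficients. This holds for every class of nonanticipative controls that contains the linear feedbacks $u=-L(\alpha)X$. Two examples are given.
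\end{abstract}

\section{Introduction}\label{sec:int}

Models of networks, populations, and engineering devices often combine continuous motion with abrupt changes of regime. A switching diffusion describes them by a pair $(X(t),\alpha(t))$, in which the jump process $\alpha(t)$ selects the coefficients of the diffusion $X(t)$. When the noise does not vanish, the state cannot settle at an equilibrium. The appropriate goal is then recurrence, which Wonham \cite{Won} treated as a weak form of stability. A feedback that produces it is said to stabilize the system weakly. Finding one is the first step in a long-run average control problem.

Zhu and Yin \cite{ZY} gave sufficient conditions for weak stabilization with finitely many regimes. Nguyen and Yin developed the theory of switching that has countably many states and depends on the past of $X$ \cite{NY1,NY2}. In \cite{NY} they linearized such systems at infinity and looked for conditions that can be verified from the coefficients, allowing the control to act in only some regimes. Their test averages bounds on the radial growth in each regime, and it is far from necessary; see Example~\ref{ex:planar}. Two questions remain. Which linear parts guarantee weak stabilizability? Can the answer be verified from the coefficients?

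For mean-square stabilization, exact tests are provided by Riccati equations and matrix inequalities; see \cite{CFT}, and \cite{LW} for recent work on It\^o systems. Weak and almost sure stabilization are governed by logarithmic growth, and less is known about them. Without control, Bougerol and Picard \cite{BP} proved that an irreducible affine recursion with independent, identically distributed coefficients has a nonanticipative stationary solution exactly when its top Lyapunov exponent is negative. With control, Bougerol \cite{Bou} related almost sure stabilizability under stationary random parameters to a random Riccati equation. Fang and Loparo \cite{FL} and Colonius and Mazanti \cite{CM} obtained almost sure stabilization of jump linear systems from controllability hypotheses. Ranade and Sahai \cite{RS} found the logarithmic threshold for a scalar recursion with a random input gain.

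This paper answers both questions. To a linear part we attach a number $\lambda^*$, the best growth rate attainable with bounded nonanticipative linear gains. Under the standing assumptions of Section~\ref{sec:rec}, all systems with this linear part are weakly stabilizable by controls of linear growth if and only if $\lambda^*<0$ (Theorem~\ref{thm:crit}). The main point is necessity. Suppose that some control of linear growth, however nonlinear, keeps the linear system with nondegenerate additive noise bounded in probability. Then a linear feedback makes the system without that noise decay exponentially. In particular, $\lambda^*=0$ is excluded. This is a controlled counterpart of the theorem of Bougerol and Picard. Their series representation of the solution is unavailable under a nonlinear control. We instead couple $n+1$ copies of the controlled process in $\R^n$ and read a linear feedback off their differences.

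The answer to the second question is negative (Theorem~\ref{thm:und}). We construct four-dimensional, single-input jump linear systems with additive noise, each of which is of one of two kinds. Either a feedback $u=-L(\alpha)X$ makes it exponentially recurrent, or it escapes to infinity almost surely under every control. No algorithm can tell which. The reduction starts from the matrix mortality problem \cite{Pat}. That problem was used by Tsitsiklis and Blondel \cite{TB} for Lyapunov exponents in discrete time, and by Jungers and Mason \cite{JM} for discrete-time stabilization by the choice of the switching signal. Those reductions put singular matrices directly into the dynamics. In continuous time the flows are invertible, so the singular matrices must be produced by the controller. The controller must also be prevented from doing anything better, and we achieve this with uncontrolled regimes of random duration.

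The paper is arranged as follows. Section~\ref{sec:form} sets up the controlled process. Section~\ref{sec:rec} proves a recurrence theorem and its converse. Section~\ref{sec:stab} contains the criterion and the undecidability theorem. Examples and final remarks follow in Sections~\ref{sec:ex} and~\ref{sec:rem}. The lemmas are proved in the appendix.

\section{Formulation}\label{sec:form}

Fix $r>0$ and let $\C=C([-r,0],\R^n)$, with the sup norm. Write $X_t=\{X(t+s):-r\le s\le0\}$. For a matrix, $\|\cdot\|$ is the operator norm. The set of regimes is $\mathbb S=\{1,2,\dots\}$ or a finite initial part of it. Consider
\begin{equation}\label{eq:sys}
dX(t)=\big[b(X(t),\alpha(t))+B(\alpha(t))u(t)\big]dt+\sum_{k=1}^{d'}\sigma_k(X(t),\alpha(t))\,dW_k(t),
\end{equation}
where $W$ is a standard Brownian motion and $B(i)\in\R^{n\times m}$. Regimes with $B(i)=0$ cannot be controlled.

The process $\alpha$ jumps from $i$ to $j\ne i$ at rate $q_{ij}(X_t)$, and $q_{ii}=-\sum_{j\ne i}q_{ij}$. To realize it, take a Poisson random measure on $\R_+\times\mathbb S\times\R_+$, independent of $W$, with intensity $dt\times(\text{counting measure})\times dz$. An atom $(t,j,z)$ sends $\alpha$ to $j$ if $j\ne\alpha(t-)$ and $z<q_{\alpha(t-)j}(X_t)$. The initial data $(X_0,\alpha(0))$ may be random, and are independent of both noises. We write $\PP_{\phi,i}$ when they equal $(\phi,i)$.

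A \emph{control} is a process with locally integrable paths that is progressively measurable for the filtration generated by the initial data, $\alpha$, and $W$. We regard it as a nonanticipative Borel functional of these. It has \emph{linear growth} if $|u(t)|\le\kappa(1+|X(t)|)$ for a constant $\kappa$.

\section{Recurrence}\label{sec:rec}

We use two notions of weak stability. The stronger one is the conclusion of Theorem~\ref{thm:suff}, and the weaker one is the hypothesis of its converse.

\begin{defn}
The process is \emph{bounded in probability on average} if
\begin{equation}\label{eq:bpa}
\lim_{H\to\infty}\liminf_{T\to\infty}\frac1T\int_0^T\PP\{|X(t)|>H\}\,dt=0.
\end{equation}
A system is \emph{weakly stabilizable} in a class of controls if, from each initial condition, a control in the class gives \eqref{eq:bpa}. A closed-loop system is \emph{exponentially recurrent} if there are positive $p,c,C,H,k_0$ such that, for all $(\phi,i)$ and $t\ge0$,
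\begin{equation}\label{eq:er}
\E_{\phi,i}|X(t)|^p\le C\big(1+e^{-ct}|\phi(0)|^p\big),\qquad
\PP_{\phi,i}\{\vartheta>t\}\le Ce^{-ct}\big(1+|\phi(0)|^p\big),
\end{equation}
where $\vartheta=\inf\{t\ge r:\|X_t\|\le H,\ \alpha(t)\le k_0\}$.
\end{defn}

Exponential recurrence implies \eqref{eq:bpa}, and so does stationarity. The following assumptions are in force throughout. They are essentially those of \cite{NY}, without ellipticity.

\begin{asp}\label{a1}
The functions $b(\cdot,i)$ and $\sigma_k(\cdot,i)$ are locally Lipschitz and have linear growth uniformly in $i$. The matrices $B(i)$ are bounded. The rates are Borel, and $\sup_{i,\phi}|q_{ii}(\phi)|<\infty$.
\end{asp}

\begin{asp}\label{a2}
There are an irreducible generator $\widehat Q=(\widehat q_{ij})$, an integer $0\le d\le d'$, and bounded families of matrices $b(i),\sigma_k(i)$, with $\sigma_k(i)=0$ for $k>d$, such that
\[
\eps(H):=\sup_{i,\,|x|\ge H}\frac{|b(x,i)-b(i)x|+\sum_k|\sigma_k(x,i)-\sigma_k(i)x|}{|x|}
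+\sup_{i,\,\min|\phi|\ge H}\sum_{j\ne i}|q_{ij}(\phi)-\widehat q_{ij}|
\]
tends to $0$ as $H\to\infty$.
\end{asp}

\begin{asp}\label{a3}
There are $k_0$ and a bounded sequence $\eta_j\ge0$ such that $\sum_jq_{ij}(\phi)\eta_j\le-1$ for all $i>k_0$ and $\phi\in\C$. This is automatic if $\mathbb S$ is finite.
\end{asp}

We call $(b(i),\sigma_1(i),\dots,\sigma_d(i),B(i),\widehat Q)$ the \emph{linear part}. Let $\ha$ be a Markov chain with generator $\widehat Q$, independent of $W$. The \emph{linearized system} and the \emph{reference system} are
\begin{align}
dY&=[b(\ha)Y+B(\ha)u]\,dt+\sum_{k=1}^d\sigma_k(\ha)Y\,dW_k,\label{eq:lin}\\
dX&=[b(\ha)X+B(\ha)u]\,dt+\sum_{k=1}^d\sigma_k(\ha)X\,dW_k+dV,\label{eq:ref}
\end{align}
where $V$ is a further independent standard Brownian motion in $\R^n$. The reference system has the form \eqref{eq:sys} with $d'=d+n$. It satisfies the three assumptions, because Assumption~\ref{a3} passes to the limit $\widehat Q$. Its controls may depend on $V$.

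A \emph{gain} is a bounded nonanticipative functional $K(t)\in\R^{m\times n}$ of the regime path and of $W_1,\dots,W_d$. When $d=0$, it depends only on time and on the regime path. Let $\Phi_K(t)$ be the fundamental matrix of \eqref{eq:lin} under $u=KY$. Define
\begin{equation}\label{eq:lambda}
\lambda^*=\inf_{T>0}\ \inf_K\ \frac1T\sup_{i\in\mathbb S}\E_i\ln\|\Phi_K(T)\|\in[-\infty,\infty).
\end{equation}
The \emph{$T$-periodic repetition} of $K$ applies the same functional on each interval $[jT,(j+1)T)$, to the regimes and Brownian increments observed since $jT$. In \eqref{eq:sys}, a gain is evaluated on the path of $\alpha$. The closed loop $u=KX$ is then solved from one jump to the next, as in \cite{NY1}.

We need four lemmas, whose proofs are in the appendix.

\begin{lm}\label{lm:growth}
Let $Z$ be an It\^o process in a Euclidean space, with $Z(0)\ne0$, whose drift and diffusion coefficients are bounded by $c|Z|$.
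\begin{enumerate}
\item[(a)] For $q>0$, $\E\big[\sup_{s\le t\le s+T}|Z(t)|^q\mid\F_s\big]\le Ce^{CT}|Z(s)|^q$, where $C=C(c,q)$.
\item[(b)] For finite stopping times $\tau_1\le\tau_2$, $\E\big|\ln|Z(\tau_2)|-\ln|Z(\tau_1)|\big|\le C(c)\big(1+\E(\tau_2-\tau_1)\big)$.
\item[(c)] If $Z(0)$ is deterministic, then $\limsup_{t\to\infty} t^{-1}\E\ln|Z(t)|\le\E\limsup_{t\to\infty} t^{-1}\ln|Z(t)|$.
\end{enumerate}
\end{lm}

The lemma applies to $\Phi_K$, to $\Phi_K^{-1}$, and to $Z=(1,X)$ under a control of linear growth. Submultiplicativity and the strong law for $L^2$-bounded martingale differences then show that the $T$-periodic repetition of $K$ satisfies
\begin{equation}\label{eq:as}
\limsup_{t\to\infty}\frac1t\ln\|\Phi_K(t)\|\le\frac1T\sup_i\E_i\ln\|\Phi_K(T)\|\quad\text{a.s.}
\end{equation}

\begin{lm}\label{lm:doeblin}
There are $h,\beta>0$ such that $\PP_i\{\ha(h)=1\}\ge\beta$ for all $i$.
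\end{lm}

We fix these $h$ and $\beta$. The next lemma turns one successful open-loop experiment into a stabilizing gain.

\begin{lm}\label{lm:trial}
There is $C_*>0$, depending only on the linear part, with the following property. Let $\ha(0)=1$, and enlarge the filtration of $(\ha,W_1,\dots,W_d)$ at time $0$ by an independent random element $\zeta$. Let $\tau$ be a bounded stopping time. Let $U$ be a progressively measurable $\R^{m\times n}$-valued process with $\E\int_0^\tau\|U\|^2dt<\infty$, and let
\begin{equation}\label{eq:psi}
d\Psi=[b(\ha)\Psi+B(\ha)U]\,dt+\sum_{k=1}^d\sigma_k(\ha)\Psi\,dW_k\quad\text{on }[0,\tau],\qquad\Psi(0)=I.
\end{equation}
If $\E\ln\|\Psi(\tau)\|<-C_*$, then $\lambda^*<0$.
\end{lm}

\begin{lm}\label{lm:spread}
Let $X^0,\dots,X^n$ solve \eqref{eq:ref} on $[0,h]$ with the same $\ha$ and $W$ and with independent additive noises $V^0,\dots,V^n$. Suppose that the controls are adapted to the joint filtration, $|u^l|\le\kappa(1+|X^l|)$, and $|X^l(0)|\le H$. Let $\Delta$ be the matrix with columns $X^l-X^0$, $1\le l\le n$. For each $M>0$ there is $c_0>0$, depending only on $M,H,\kappa$, and the linear part, such that
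\[
\PP\big\{\ha(h)=1,\ \Delta(h)\text{ is invertible},\ \|\Delta(h)^{-1}\|\le1/M\ \big|\ \F_0\big\}\ge c_0.
\]
\end{lm}

We now state the two results of this section.

\begin{thm}\label{thm:suff}
Let $K$ be a gain with $\sup_i\E_i\ln\|\Phi_K(T_0)\|<0$, repeated $T_0$-periodically. Then $u=KX$ makes every system \eqref{eq:sys} with this linear part exponentially recurrent.
\end{thm}

\begin{thm}\label{thm:conv}
Suppose that, for some initial data and some control of linear growth, the reference system \eqref{eq:ref} is bounded in probability on average. Then $\lambda^*<0$.
\end{thm}

\begin{rem}
The proof of Theorem~\ref{thm:suff} uses the small moments and the coupling of $\alpha$ with $\ha$ from \cite{NY}. Theorem~\ref{thm:conv} cannot hold for every individual nonlinear system. For instance, $dX=-\tanh(X)\,dt+dW$ is positive recurrent, and its linear part has $\lambda^*=0$.
\end{rem}

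\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Put $\xi=\ln\|\Phi_K(T_0)\|$. Lemma~\ref{lm:growth}(a) gives $\sup_i\E_ie^{2|\xi|}<\infty$. Since $e^{p\xi}\le1+p\xi+p^2e^{2|\xi|}$ for $0<p<1$, we can fix such a $p$ with $\rho:=\sup_i\E_i\|\Phi_K(T_0)\|^p<1$. By the Markov property, $\E_i\|\Phi_K(kT_0)\|^p\le\rho^k$.

Write $x=\phi(0)$, and let $r'\ge r$ be a multiple of $T_0$. There is $C_1$ with $\E_{\phi,i}|X(r')|^p\le C_1(1+|x|^p)$. Choose $k$ with $C_1\rho^k\le1/4$, and set $T=r'+kT_0$. Start $\ha$ at time $r'$ from $\alpha(r')$, and drive it by the same Poisson measure. Let $Y$ solve the closed-loop equation \eqref{eq:lin} on $[r',T]$ with $Y(r')=X(r')$. Then
\[
\E_{\phi,i}|Y(T)|^p\le\tfrac14(1+|x|^p).
\]
Let $\tau$ be the first time $t\ge r'$ at which $\min|X_t|\le H_1$ or $\alpha(t)\ne\ha(t)$. Before $\tau$, the two regime processes separate at rate at most $\eps(H_1)$. With Lemma~\ref{lm:growth}(b), we get for $|x|>H_1$
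\[
\PP_{\phi,i}\{\tau\le T\}\le T\eps(H_1)+\frac{C}{\ln(1+|x|^2)-\ln(1+H_1^2)}.
\]
Before $\tau$ the two gains also agree. Hence $X-Y$ solves a linear equation with bounded coefficients, zero initial value, and forcing terms bounded by $\eps(H_1)|X|$. Gronwall's inequality gives
\[
\E_{\phi,i}\big[|X(T)-Y(T)|^2;\tau>T\big]\le C\eps(H_1)^2(1+|x|^2).
\]
Using the Cauchy--Schwarz inequality on $\{\tau\le T\}$, we obtain
\[
\E_{\phi,i}|X(T)|^p\le(1+|x|^p)\Big(\tfrac14+C\eps(H_1)^p+C\,\PP_{\phi,i}\{\tau\le T\}^{1/2}\Big).
\]
Here $C$ does not depend on $H_1,\phi,i$. The last factor is at most $1/2$ if first $H_1$ and then $|x|$ are large. For bounded $|x|$ we use Lemma~\ref{lm:growth}(a). Thus, for some $C_2>0$,
\begin{equation}\label{eq:drift}
\E_{\phi,i}|X(T)|^p\le\tfrac12|x|^p+C_2\quad\text{for all }(\phi,i).
\end{equation}
The sequence $(X_{jT},\alpha(jT))$ is a homogeneous Markov chain. Iterating \eqref{eq:drift} and applying Lemma~\ref{lm:growth}(a) proves the first part of \eqref{eq:er}.

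By Assumption~\ref{a3} and Dynkin's formula, from any time the mean wait for $\alpha\le k_0$ is at most $\sup_j\eta_j$. Let $T'>r+4\sup_j\eta_j$ be a multiple of $T$. Then $\E_{\phi,i}|X(T')|^p\le\frac12|x|^p+C_3$ with $C_3=2C_2$. Choose $H$ so that $\PP_{\phi,i}\{\sup_{[0,T']}|X|>H\}\le1/4$ whenever $|x|^p\le8C_3$. For these $x$ we have $\PP_{\phi,i}\{\vartheta\le T'\}\ge1/2$. Put $f(x)=|x|^p+4C_3$. Treating the cases $|x|^p\le8C_3$ and $|x|^p>8C_3$ separately gives
\[
\E_{\phi,i}\big[f(X(T'));\vartheta>T'\big]\le\tfrac34f(x).
\]
Iteration yields $4C_3\PP_{\phi,i}\{\vartheta>jT'\}\le(3/4)^jf(x)$, which is the second part of \eqref{eq:er}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We run $n+1$ copies of the controlled process with the same regimes and the same multiplicative noise. While they also share the additive noise, their differences solve the linearized system. When all are in a ball, we let independent additive noises push them apart. Boundedness in probability then forces them back together.

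\emph{Step 1: the coupling.} For $(j-1)h\le t\le jh$, Lemma~\ref{lm:growth}(a) gives
\[
\PP\{|X(jh)|>H\}\le\PP\{|X(t)|>H'\}+C(1+H'^2)/H^2.
\]
Average over $t$ and $j$, and use \eqref{eq:bpa} to choose $H'$. We find $H\ge1$ such that, for arbitrarily large $N$,
\begin{equation}\label{eq:freq}
\frac1N\sum_{j=0}^{N-1}\PP\{|X(jh)|>H\}\le\frac1{2(n+1)}.
\end{equation}

Take Brownian motions $V^*,\widetilde V^0,\dots,\widetilde V^n$, independent of each other, of $(\ha,W)$, and of the initial data. We define $V^l$ and $X^l$, $0\le l\le n$, one interval at a time. Each $X^l$ has the given initial value and solves \eqref{eq:ref} with additive noise $V^l$. Its control $u^l$ is the given control functional, evaluated on $(\ha,W,V^l)$. Put
\[
G_j=\{|X^l(jh)|\le H\text{ for all }l\}.
\]
On $[jh,(j+1)h]$, the increments of $V^l$ are those of $\widetilde V^l$ if $G_j$ occurs, and those of $V^*$ otherwise.

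This choice is made at time $jh$, so each $(\ha,W,V^l)$ has the law of $(\ha,W,V)$, jointly with the initial data. Hence each $X^l$ has the law of $X$. For $N$ as in \eqref{eq:freq}, it follows that $\sum_{j<N}\PP(G_j)\ge N/2$.

Let $\Delta$ have columns $X^l-X^0$. Set $M=2H\sqrt n\,e^{C_*+1}$, $s_j=(j+1)h$, and
\[
A_j=G_j\cap\big\{\ha(s_j)=1,\ \Delta(s_j)\text{ is invertible},\ \|\Delta(s_j)^{-1}\|\le1/M\big\}.
\]
Lemma~\ref{lm:spread} gives $c_0>0$, independent of $N$, such that
\begin{equation}\label{eq:Aj}
\frac1N\sum_{j<N}\PP(A_j)\ge\frac{c_0}2.
\end{equation}

\emph{Step 2: long excursions are rare.} Let $D_j=\inf\{k\ge0:G_{j+1+k}\text{ occurs}\}$. As $j$ ranges over the indices for which $G_j$ occurs, the blocks $\{j+1,\dots,j+D_j\}$ are disjoint. Therefore $\sum_{j<N}\1_{G_j}(D_j\wedge N)\le2N$. Taking expectations gives
\[
\sum_{L=0}^{N-1}a_L\le2,\qquad\text{where}\quad a_L=\frac1N\sum_{j<N}\PP(G_j\cap\{D_j>L\}).
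\]
The harmonic series diverges. So, given $\delta>0$ and $L_0$, every sufficiently large $N$ admits an integer $L\in[L_0,N)$ with
\begin{equation}\label{eq:aL}
(L+1)a_L\le\delta.
\end{equation}

\emph{Step 3: a contracting excursion.} On $A_j$ put
\[
\tau_j=h(D_j\wedge L),\qquad\Psi_j(t)=\Delta(s_j+t)\Delta(s_j)^{-1}.
\]
All copies have the same additive increments on $[s_j,s_j+\tau_j]$. Thus $\Psi_j$ solves \eqref{eq:psi} on $[0,\tau_j]$, with the noises shifted by $s_j$ and with
\[
U_j(t)=[u^1-u^0,\dots,u^n-u^0](s_j+t)\,\Delta(s_j)^{-1}.
\]
If $D_j\le L$, all copies are in the ball at time $s_j+\tau_j$, and $\|\Psi_j(\tau_j)\|\le2H\sqrt n/M=e^{-C_*-1}$. If $D_j>L$, then $\|\Psi_j(\tau_j)\|\le R_j:=\|\Delta(s_j+Lh)\|$.

By linear growth and Lemma~\ref{lm:growth}(a), there is $C_4>1$, independent of $j,L,N$, with $\E[R_j;G_j]\le e^{(C_4-1)(L+1)}$. The inequality $\ln y\le c+ye^{-c}$ shows that, on $A_j$,
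\[
\ln\|\Psi_j(\tau_j)\|+C_*\le-1+\big(C_*+1+C_4(L+1)\big)\1_{\{D_j>L\}}+e^{-C_4(L+1)}R_j.
\]
Together with \eqref{eq:Aj} and \eqref{eq:aL}, this gives
\[
\frac1N\sum_{j<N}\E\big[\ln\|\Psi_j(\tau_j)\|+C_*;\,A_j\big]\le-\frac{c_0}2+(C_*+1+C_4)\delta+e^{-L_0}.
\]
Choose $\delta$ and $L_0$ so that the right side is negative, and then choose $N$ and $L$. For some $j$ we have $\PP(A_j)>0$ and $\E[\ln\|\Psi_j(\tau_j)\|\mid A_j]<-C_*$.

Let $\zeta$ consist of the history up to $s_j$ and the full paths of $V^*,\widetilde V^0,\dots,\widetilde V^n$. Under $\PP(\cdot\mid A_j)$, the shifted pair $(\ha,W)$ starts in regime $1$, has its usual law, and is independent of $\zeta$. In its filtration enlarged by $\zeta$, the time $\tau_j$ is a bounded stopping time and $U_j$ is progressively measurable. Lemma~\ref{lm:growth}(a) shows that $U_j$ is square integrable on $[0,Lh]$. Lemma~\ref{lm:trial} now gives $\lambda^*<0$.
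\end{proof}

\section{Weak Stabilization}\label{sec:stab}

We first collect the preceding results into a criterion.

\begin{thm}\label{thm:crit}
Under Assumptions~\ref{a1}--\ref{a3}, the following are equivalent for a given linear part.
\begin{enumerate}
\item[(i)] $\lambda^*<0$.
\item[(ii)] There is one periodically repeated gain $K$ such that $u=KX$ makes every system with this linear part exponentially recurrent.
\item[(iii)] Every system with this linear part is weakly stabilizable by controls of linear growth.
\item[(iv)] For some initial data and some control of linear growth, the reference system is bounded in probability on average.
\item[(v)] From each initial condition, the linearized system admits a control such that $|u|\le\kappa|Y|$ for some constant $\kappa$ and $\limsup_{t\to\infty}t^{-1}\ln|Y(t)|<0$ a.s.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:suff} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate. Theorem~\ref{thm:conv} gives (iv)$\Rightarrow$(i), and \eqref{eq:as} gives (i)$\Rightarrow$(v). Assume (v). Let the columns of $\Psi$ be the stabilized solutions started in regime $1$ from the coordinate vectors $e_1,\dots,e_n$. By Lemma~\ref{lm:growth}(c), $\E\ln\|\Psi(T)\|\to-\infty$. Lemma~\ref{lm:trial}, with $\tau=T$ large, gives (i).
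\end{proof}

The same criterion governs feedback without memory.

\begin{cor}\label{cor:markov}
Let $\mathbb S$ be finite. Then $\lambda^*<0$ if and only if the reference system has a stationary solution under some Borel feedback $u(X(t),\ha(t))$ of linear growth.
\end{cor}

\begin{proof}
Let $\lambda^*<0$, and use the gain in (ii). The time-averaged laws of $(X,\ha,K)$ are tight. Any limit point $\mu$ satisfies $\int\mathcal Af\,d\mu=0$ for all compactly supported $C^2$ functions $f$. Here $\mathcal A$ is the generator of \eqref{eq:ref} with $u=Kx$, and $K$ is regarded as the control variable. It has continuous coefficients and a compact control set. For such a generator, \cite[Theorem 2.2]{KS} provides a stationary solution of the martingale problem under the relaxed Markov control $\mu(dK\mid x,i)$. Since $\mathcal A$ is affine in $K$, this is a stationary solution for $u(x,i)=\int Kx\,\mu(dK\mid x,i)$.

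Conversely, pathwise uniqueness holds for an It\^o equation with bounded Borel drift and a bounded, Lipschitz, uniformly nondegenerate diffusion coefficient \cite{Ver}. Apply this on balls and between jumps. It shows that a stationary solution of the closed loop is adapted to its initial data and noises. Hence (iv) holds.
\end{proof}

We turn to verification. Call a linear part \emph{rational} if $\mathbb S$ is finite, $d=0$, and $b(i),B(i),\widehat Q$ have rational entries. A finite set of matrices is \emph{mortal} if some product of its members, with repetitions allowed, is zero. Paterson \cite{Pat} reduced the Post correspondence problem, and hence the halting problem, to mortality of sets of $3\times3$ integer matrices. Mortality remains undecidable for sets of six such matrices \cite{Nea}.

\begin{thm}\label{thm:und}
There is an algorithm that assigns to each set $\mathcal M$ of $s$ integer $3\times3$ matrices a rational linear part with $n=4$, $m=1$, and $O(s)$ regimes, with the following properties.
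\begin{enumerate}
\item[(a)] If $\mathcal M$ is mortal, then $\lambda^*=-\infty$. There are row vectors $L(i)$ such that the gain $-L(\alpha(t))$ makes the linearized system almost surely exponentially stable, and makes every system with this linear part exponentially recurrent.
\item[(b)] If $\mathcal M$ is not mortal, then $\lambda^*\ge1$. For all initial data and every control, with no growth restriction, the reference system satisfies
\begin{equation}\label{eq:escape}
\liminf_{t\to\infty}t^{-1}\ln|X(t)|\ge1\quad\text{a.s.}
\end{equation}
The linearized system has an initial condition from which no control gives $Y(t)\to0$ a.s.
\end{enumerate}
Consequently, in any class of controls containing the feedbacks $-L(\alpha)X$, weak stabilizability of \eqref{eq:ref} and almost sure stabilizability of \eqref{eq:lin} are undecidable. This holds with $n=4$, $m=1$, and a bounded number of regimes.
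\end{thm}

\begin{proof}
\emph{Step 1: matrices as programs.} An \emph{instruction} is a matrix
\[
P=I-e_lp^\top,\qquad 1\le l\le4,\quad p\in\mathbb Q^4,\quad p_l=1.
\]
It overwrites $x_l$ with a linear combination of the other coordinates. Thus $P^2=P$ and $Pe_l=0$.

By Gaussian elimination, each $M_k\in\mathcal M$ is a product of boundedly many rational matrices that differ from the identity in at most one row. Write $x=(y,x_4)$ with $y\in\R^3$. The factor that replaces $y_l$ by $c^\top y$ is carried out by two instructions, $x_4:=c^\top y$ and then $x_l:=x_4$. End the list with $x_4:=0$, repeated so that all lists have the same length $\ell$. We obtain instructions with
\[
P_{k,\ell}\cdots P_{k,1}=\begin{pmatrix}M_k&0\\0&0\end{pmatrix},\qquad1\le k\le s.
\]
This is an explicit case of the factorization of singular matrices into idempotents \cite{Erd}. Let $D$ be a common denominator of all entries of the instructions. Set $\Lambda=54^2D$, and choose an integer $a\ge1+\frac12\ln\Lambda$.

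\emph{Step 2: the system.} Each instruction $P_{k,j}=I-e_lp^\top$ receives a controlled regime and a free regime:
\[
(k,j,\mathrm c):\quad b=aI,\ \ B=e_l;\qquad\qquad(k,j,\mathrm f):\quad b=aI-e_lp^\top,\ \ B=0.
\]
Every regime is left at rate $1$. The transitions are $(k,j,\mathrm c)\to(k,j,\mathrm f)$ and, for $j<\ell$, $(k,j,\mathrm f)\to(k,j+1,\mathrm c)$. From $(k,\ell,\mathrm f)$ the chain moves to $(k',1,\mathrm c)$, with $k'$ uniform on $\{1,\dots,s\}$. This chain is irreducible. Its holding times are independent standard exponentials, and they are independent of the sequence of regimes visited. A controlled sojourn and the free sojourn after it form a \emph{stage}.

\emph{Step 3: proof of (a).} Use $u=-\gamma p^\top x$ in each controlled regime. Apart from the scalar factor $e^{at}$, the linearized flow over a stage with holding times $S$ and $S'$ is
\[
P+e^{-\gamma S-S'}(I-P).
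\]
It is bounded uniformly in $\gamma\ge0$, and it tends to $P$ a.s.\ as $\gamma\to\infty$. Suppose that a product of $w$ members of $\mathcal M$ vanishes. Let $\Xi_\gamma$ be the product of these flows over $w$ consecutive complete lists. It is uniformly bounded and tends to $0$ on an event of probability at least $s^{-w}$. Hence $\E\ln\|\Xi_\gamma\|\to-\infty$. Successive groups of $w$ lists are independent and identically distributed, with mean duration $2\ell w$. The strong law gives
\[
\limsup_{t\to\infty}\frac1t\ln\|\Phi_{-L}(t)\|\le a+\frac{\E\ln\|\Xi_\gamma\|}{2\ell w}\quad\text{a.s.}
\]
from each initial regime. There are finitely many regimes, so Lemma~\ref{lm:growth}(c) and Theorem~\ref{thm:suff} prove (a).

\emph{Step 4: no control can cancel a nonzero product.} Let $\mathcal M$ be not mortal. We use two elementary bounds. If $g$ is standard normal and $S$ is standard exponential, then for real $y,c$ and $v\ge0$,
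\begin{equation}\label{eq:anti}
\E|y+vg|^{-1/2}\le3(|y|\vee v)^{-1/2},\qquad\E|y+ce^{-S}|^{-1/2}\le3|y|^{-1/2}.
\end{equation}
They are checked in Appendix~\ref{app:prelim}. The second bound is uniform in $c$, and $c$ is all that the controller can choose.

Write the additive noise as $\delta\,dV$, so that $\delta=1$ gives \eqref{eq:ref} and $\delta=0$ gives \eqref{eq:lin}. After waiting for at most one jump, we may assume that the chain starts in a controlled regime. Condition on the initial state and on the entire sequence of regimes. This does not change the law of the holding times and $V$. Let $P_1,P_2,\dots$ be the instructions in the order of execution, and put $\Pi_N=P_N\cdots P_1$. Each $\Pi_N$ can be extended on both sides to a product of complete lists. Therefore $\Pi_N\ne0$. Its nonzero entries have modulus at least $D^{-N}$.

Let stage $j$ consist of the controlled interval $[t_{j-1},t_j')$ and the free interval $[t_j',t_j)$, with $t_0=0$. Put $Z(t)=e^{-at}X(t)$. Since $P_j$ annihilates the input direction of that stage,
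\begin{equation}\label{eq:kept}
P_jZ(t)=P_jZ(t_{j-1})+\delta P_j\int_{t_{j-1}}^te^{-a\theta}\,dV(\theta),\qquad t_{j-1}\le t\le t_j,
\end{equation}
whatever the control. Solving the equation on the free interval gives
\[
Z(t_j)=P_jZ(t_j')+e^{-S_j}(I-P_j)Z(t_j')+g_j,\qquad S_j=t_j-t_j'.
\]
Here $S_j$ is independent of $\F_{t_j'}$. Given $\F_{t_j'}$ and $S_j$, the vector $g_j$ is centered Gaussian, possibly zero. For a fixed row vector $\xi$, the two bounds in \eqref{eq:anti}, applied in turn, yield
\[
\E\big[|\xi Z(t_j)|^{-1/2}\mid\F_{t_j'}\big]\le9\,|\xi P_jZ(t_j')|^{-1/2}.
\]
Put $v_j^2=\int_{t_{j-1}}^{t_j'}e^{-2a\theta}d\theta$. By \eqref{eq:kept} and the first bound in \eqref{eq:anti},
\[
\E\big[|\xi P_jZ(t_j')|^{-1/2}\mid\F_{t_{j-1}},t_j'\big]\le3\big(|\xi P_jZ(t_{j-1})|\vee\delta v_j|\xi P_j|\big)^{-1/2}.
\]
Iterate from $j=N$ down to $j=1$, keeping the noise term only in the last step. This gives
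\begin{equation}\label{eq:neg}
\E|\xi Z(t_N)|^{-1/2}\le27^N\,\E\big(|\xi\Pi_NX(0)|\vee\delta v_1|\xi\Pi_N|\big)^{-1/2}.
\end{equation}

\emph{Step 5: proof of (b).} Let $\delta=1$. Take $\xi=e_k^\top P_{N+1}$, where row $k$ of $\Pi_{N+1}$ is nonzero. Since $\E v_1^{-1/2}<\infty$, \eqref{eq:neg} gives
\begin{equation}\label{eq:neg2}
\E|P_{N+1}Z(t_N)|^{-1/2}\le C(27\sqrt D)^N.
\end{equation}
Hence $\PP\{|P_{N+1}Z(t_N)|\le\Lambda^{-N}\}\le C2^{-N}$. Doob's inequality also gives
\[
\PP\Big\{\sup_{t\ge t_N}\Big|\int_{t_N}^te^{-a\theta}\,dV(\theta)\Big|>Ne^{-at_N}\Big\}\le CN^{-2}.
\]
We have $t_N/N\to2$ a.s.\ and $2a>\ln\Lambda$, so $Ne^{-at_N}=o(\Lambda^{-N})$. The matrices $P_j$ are bounded. By the Borel--Cantelli lemma and \eqref{eq:kept}, almost surely $|Z(t)|\ge c\Lambda^{-N}$ on $[t_N,t_{N+1}]$ for all large $N$. Thus
\[
\liminf_{t\to\infty}t^{-1}\ln|X(t)|\ge a-\tfrac12\ln\Lambda\ge1,
\]
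which is \eqref{eq:escape}.

Let $\delta=0$. The kernels of the $\Pi_N$ form an increasing sequence of proper subspaces. So some coordinate vector $e_l$, depending on the sequence of regimes, lies in none of them. Start from this $e_l$, and choose $k$ with $(\Pi_{N+1}e_l)_k\ne0$. Then \eqref{eq:neg} again gives \eqref{eq:neg2}, and the solution has growth rate at least $1$ under every control. Now remove the conditioning. For some fixed $l$, the solution from $e_l$ grows at rate at least $1$ with probability at least $1/4$, under every control. Moreover, $\liminf_t t^{-1}\ln\|\Phi_K(t)\|\ge1$ a.s.\ for every gain $K$. By \eqref{eq:as}, $\lambda^*\ge1$.

Finally, by (a) and (b), an algorithm for either stabilization problem would decide mortality.
\end{proof}

Theorem~\ref{thm:crit} shows that the difficulty is one-sided.

\begin{cor}\label{cor:halt}
There is an algorithm that, given a rational linear part, halts if and only if the reference system is weakly stabilizable by controls of linear growth. This stabilization problem is therefore equivalent to the halting problem.
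\end{cor}

\begin{proof}
It suffices to search for a witness to $\lambda^*<0$. By continuity we may take $T$ dyadic in \eqref{eq:lambda}. Call a gain a \emph{table} if it is constant on each cell of a dyadic grid, with a rational value determined by the regimes at the grid points up to the start of that cell. Every gain is the limit, in each $L^2(dt\times\PP_i)$, of uniformly bounded tables. By Gronwall's inequality the corresponding values of $\E_i\ln\|\Phi_K(T)\|$ converge. Thus $\lambda^*<0$ exactly when some table makes these values negative for all $i$.

For a table they can be computed to any precision. Indeed, $\ln\|\Phi_K(T)\|$ has an explicit bound, and the number of jumps has a Poisson tail. Once the regimes visited and the cells containing the jumps are fixed, the integrand is an explicit Lipschitz function of the jump times. Search through all tables and all precisions. The reduction in the other direction is Theorem~\ref{thm:und}.
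\end{proof}

\section{Examples}\label{sec:ex}

\begin{exm}\label{ex:planar}
Let $n=2$ and $d=0$. Take two regimes, each left at rate $1$, and
\[
b(1)=aI,\quad B(1)=e_1,\qquad b(2)=aI+\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad B(2)=0.
\]
The quantity $e^{-at}Y_2(t)$ is constant in regime $1$. A sojourn of length $S$ in regime $2$ multiplies it by $1-cS$, where $c=-Y_1/Y_2$ at the start of the sojourn. For $c>0$, integration by parts gives $\E\ln|1-cS|=-e^{-1/c}\operatorname{Ei}(1/c)$. For $c\le0$ this mean is nonnegative. Put
\[
\chi=-\min_c\E\ln|1-cS|=\max_{z>0}e^{-z}\operatorname{Ei}(z)\approx0.742.
\]
This is the logarithmic control capacity, in the sense of \cite{RS}, of an exponential gain.

The variance of $\ln|1-cS|$ is bounded uniformly in $c$, and a cycle has mean length $2$. The martingale strong law and \eqref{eq:as} give $\lambda^*\ge a-\chi/2$. For the opposite inequality, use $u=-\gamma(Y_1+cY_2)$ with the minimizing $c$. As $\gamma\to\infty$, the flow over a cycle, without the factor $e^{at}$, tends to $\left(\begin{smallmatrix}0&-c\\0&1-cS\end{smallmatrix}\right)$. Its norm is at most $C(1+S)$. Grouping many cycles, as in Step~3 of the proof of Theorem~\ref{thm:und}, gives $\lambda^*\le a-\chi/2$.

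Hence the reference system is weakly stabilizable by controls of linear growth exactly when $a<\chi/2\approx0.371$. Theorem~\ref{thm:conv} settles the boundary value. The test in \cite[Theorem 4.1]{NY} requires $a<-1/4$.
\end{exm}

\begin{exm}
The gains in Theorem~\ref{thm:crit} cannot be restricted to the form $-L(\alpha)$. Take one regime and
\[
dY_1=u\,dt,\qquad dY_2=Y_1\,dt,\qquad dY_3=Y_1\,dW.
\]
For each row vector $L$ there is $x\ne0$ with $x_1=0$ and $Lx=0$. This $x$ is an equilibrium of the closed loop, so the closed loop has a nonnegative exponent. Apply Theorem~\ref{thm:conv} to it, with input matrix zero. We conclude that no constant gain weakly stabilizes the reference system.

Nevertheless $\lambda^*<0$. From $e_1$, drive $Y_1$ linearly to $0$ in a short time; the final state is small in $L^2$. From $e_2$, take $Y_1(t)=-\frac{\pi}{2T}\sin\frac{\pi t}T$. Then $Y_1(T)=Y_2(T)=0$ and $\E Y_3(T)^2=O(1/T)$.

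From $e_3$, choose an adapted $Y_1$ with square integrable derivative that vanishes at $0$ and $T$ and is close to $e^{W(t)-t/2}$ in $L^2(dt\times\PP)$. Then $Y_3(T)$ is close in $L^2$ to $e^{W(T)-T/2}$, whose moment of order $1/2$ is $e^{-T/8}$. Afterwards remove $Y_2(T)$ by the second construction, over a sufficiently long interval.

Each construction ends with $Y_1=0$, which is an equilibrium, so the three horizons can be made equal. Thus the moment of order $1/2$ of $\|\Psi\|$ at the final time can be made arbitrarily small. Jensen's inequality and Lemma~\ref{lm:trial} give $\lambda^*<0$.
\end{exm}

\section{Final Remarks}\label{sec:rem}

For controls of linear growth, a linear part guarantees weak stabilizability exactly when $\lambda^*<0$. For rational linear parts, every stabilizable instance has a finite certificate, but no algorithm recognizes all the others. A sufficient test that always terminates must therefore miss some stabilizable systems, already in dimension four.

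Two questions are left open here. We do not know whether linear growth can be dropped from Theorem~\ref{thm:conv} when there is no multiplicative noise. Nor do we settle decidability in dimensions two and three. The construction of Section~\ref{sec:stab} sends $k\times k$ matrices to systems of dimension $k+1$, so an algorithm in dimension three would decide mortality for $2\times2$ integer matrices.

\appendix
\section{Appendix}

\subsection{Preliminary Results}\label{app:prelim}

We verify \eqref{eq:anti}. The normal density is at most $(2\pi)^{-1/2}$, so $\E|y+g|^{-1/2}\le1+4(2\pi)^{-1/2}<3$ for all $y$. For $v>0$, the density of $vg$ at $z$ is at most $(2\pi e)^{-1/2}/|z|$. Splitting according to whether $|1+vg|\ge1/2$ gives
\[
\E|1+vg|^{-1/2}\le\sqrt2+4\sqrt2\,(2\pi e)^{-1/2}<3.
\]
Scaling proves the first bound.

For the second, $e^{-S}$ is uniform on $(0,1)$, and we may take $y=1$. If $c\ge-1$, then $\int_0^1|1+cz|^{-1/2}dz\le2$. If $c=-1-w^2$ with $w>0$, the integral equals $2(1+w)/(1+w^2)\le1+\sqrt2$.

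\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:growth}]
By It\^o's formula, $\ln|Z|$ has bounded drift and diffusion coefficients. In particular, $Z$ never vanishes. Doob's inequality, applied to the exponential of the martingale part and to the martingale part itself, gives (a) and (b). By (a), for a large constant $C'$,
\[
\E\big(t^{-1}\ln|Z(t)|-C'\big)^+\le t^{-1}e^{-C't}\,\E|Z(t)|\to0.
\]
The reverse Fatou lemma for $(t^{-1}\ln|Z(t)|)\wedge C'$ gives (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:doeblin}]
Assumption~\ref{a3} holds for $\widehat Q$. Put $h=2\sup_j\eta_j+2$. By Dynkin's formula, $\ha$ enters $\{1,\dots,k_0\}$ by time $h-1$ with probability at least $1/2$, from any regime. By irreducibility and continuity, $\PP_j\{\ha(t)=1\}$ has a positive minimum over $j\le k_0$ and $1\le t\le h$. Apply the strong Markov property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:trial}]
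A \emph{waiting period} is defined as follows. Use the gain $0$, inspect the regime after $h,2h,\dots$ time units, and stop at the first inspection that finds regime $1$. Its mean length is at most $h/\beta$. By Lemma~\ref{lm:growth}(b), the expected logarithm of the norm of the flow over it is at most a constant $C_*>0$, from any regime. This defines $C_*$.

\emph{From a control to a gain.} Replace $U$ by $U\1_{\{\|U\|\le k\}}$. As $k\to\infty$, the terminal values converge in $L^2$ to $\Psi(\tau)$. The functional $\E\ln\|\cdot\|$ is upper semicontinuous on $L^2$, so we may assume that $U$ is bounded.

Let $\Phi_0$ be the uncontrolled flow, and let $\tau'=\tau\wedge\inf\{t:\|\Phi_0(t)^{-1}\|\ge k\}$. By the reverse Fatou lemma we can choose $\delta>0$ small, and then $k$ large, so that
\[
\E\ln\big(\|\Psi(\tau')\|+\delta\|\Phi_0(\tau')\|\big)<-C_*.
\]
On $[0,\tau']$ set
\[
\Sigma=\Psi\Psi^\top+\delta^2\Phi_0\Phi_0^\top,\qquad K=U\Psi^\top\Sigma^{-1}.
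\]
This is a pathwise form of the usual change of variables in feedback design by matrix inequalities \cite{BEFB}. Since $\|\Psi^\top\Sigma^{-1/2}\|\le1$ and $\|\Sigma^{-1/2}\|\le k/\delta$, the process $K$ is bounded. It\^o's formula and the identity $U\Psi^\top=K\Sigma$ give
\[
d\Sigma=\Big[(b+BK)\Sigma+\Sigma(b+BK)^\top+\sum_l\sigma_l\Sigma\sigma_l^\top\Big]dt+\sum_l\big(\sigma_l\Sigma+\Sigma\sigma_l^\top\big)dW_l,
\]
with the coefficients evaluated at $\ha$. The process $(1+\delta^2)\Phi_K\Phi_K^\top$ solves the same linear equation and has the same initial value. So the two coincide, and $\|\Phi_K\|\le\|\Psi\|+\delta\|\Phi_0\|$. Thus $\E\ln\|\Phi_K(\tau')\|<-C_*$. By Fubini's theorem, this inequality holds for some fixed value of $\zeta$. For that value, $K$ is a gain and $\tau'$ is a bounded stopping time of $(\ha,W)$.

\emph{Repetition.} From any initial regime, begin with a waiting period, which ends at a time $\theta_1$. Then run cycles $[\theta_j,\theta_{j+1}]$. Each cycle consists of a fresh run of $(K,\tau')$ followed by a waiting period. This defines a gain on $[0,\infty)$; write $\Phi(t,s)$ for its flow. The pairs
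\[
(\xi_j,\ \theta_{j+1}-\theta_j),\qquad\xi_j=\ln\|\Phi(\theta_{j+1},\theta_j)\|,
\]
are identically distributed and integrable, and the $j$th is independent of $\F_{\theta_j}$. By the choice of $C_*$, $\E\xi_1<0$.

Let $N$ be the number of $j\ge1$ with $\theta_j<T$. Since $\tau'$ is bounded, Lemma~\ref{lm:doeblin} bounds $\E_i(\theta_{N+1}-T)$ uniformly in $i$ and $T$. We have
\[
\ln\|\Phi(T,0)\|\le\ln\|\Phi(\theta_1,0)\|+\sum_{j=1}^N\xi_j+\ln\|\Phi(\theta_{N+1},T)^{-1}\|.
\]
Wald's identity and Lemma~\ref{lm:growth}(b) give $\E_i\ln\|\Phi(T,0)\|\le C+\E_iN\cdot\E\xi_1$. Wald's identity also gives $T\le h/\beta+\E_iN\cdot\E(\theta_2-\theta_1)$. Hence $\sup_i\E_i\ln\|\Phi(T,0)\|<0$ for large $T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:spread}]
All probabilities are conditional on $\F_0$. Put $z_0=0$, $z_l=(M+2\sqrt n)e_l$ for $l\ge1$, and $R=\sum_{l=0}^n|X^l-z_l|^2$. If $R(h)\le1$, then $\|\Delta(h)-(M+2\sqrt n)I\|\le2\sqrt n$, and so $\|\Delta(h)^{-1}\|\le1/M$. It is therefore enough to bound from below the probability of $A=\{\ha(h)=1,\ R(h)\le1\}$.

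Let $\tau=\inf\{t:R(t)\ge\Gamma\}$, and put
\[
\theta^l=-\big[b(\ha)X^l+B(\ha)u^l+\gamma(X^l-z_l)\big]\1_{\{t<\tau\}}.
\]
By linear growth, $\sum_l|\theta^l|^2\le\Theta$ for a constant $\Theta$. Let $\widetilde\PP$ have as density the stochastic exponential of $\sum_l\int_0^h\theta^l\cdot dV^l$. By Girsanov's theorem, the law of $(\ha,W)$ is unchanged, and before $\tau$ the drift of $X^l$ becomes $-\gamma(X^l-z_l)$.

The drift of $R$ is then at most $-2\gamma R+C(1+R)$, where $C$ does not depend on $\gamma$ or $\Gamma$. For $\gamma\ge C$ it is at most $-\gamma R+C$. It\^o's formula for $R$ and for $e^{\gamma t}R$ gives
\[
\widetilde\PP\{\tau\le h\}\le\frac{R(0)+Ch}\Gamma,\qquad
\widetilde\PP\{\tau>h,\ R(h)>1\}\le e^{-\gamma h}R(0)+\frac C\gamma.
\]
The value $R(0)$ is bounded in terms of $H$, $M$, and $n$. Choose $\gamma$ and $\Gamma$ so that both right sides are at most $\beta/4$. Lemma~\ref{lm:doeblin} then gives $\widetilde\PP(A)\ge\beta/2$. The density has second moment at most $e^{\Theta h}$. By the Cauchy--Schwarz inequality, $\PP(A)\ge\beta^2e^{-\Theta h}/4$.
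\end{proof}

\end{document}
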